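# One Lemma for the Identifiability of Conditional Energy-Based Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main result of Khemakhem, Monti, Kingma and Hyvärinen (2020): a conditional energy-based model with a dot-product energy determines its features up to an affine map and, for positive or augmented features, up to permutation, scaling and shift. The conditional density determines a vector space of functions, which every feature extractor splits into one part per feature. An elementary lemma compares two such splittings through the functions that are bounded below. With local minima in place of lower bounds, the same lemma proves the identifiability of independently modulated component analysis (IMCA). It thus replaces four separate arguments. No derivative is taken, so all Jacobian and differentiability assumptions can be dropped.

## 1 Introduction

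A learned representation is identifiable if all models that fit the data distribution compute the same features, up to a harmless transformation. Results of this kind for deep models come from nonlinear ICA with an auxiliary variable (Hyvärinen and Morioka, 2016; Hyvärinen et al., 2019; Khemakhem et al., 2020a). Khemakhem et al. (2020b), cited below as KMKH, extended them to a family of conditional energy-based models called ICE-BeeM.

Their main result has two parts. The features are unique up to an affine map (their Theorem 1), and under either of two further conditions the linear part of that map is a scaled permutation (their Theorem 2). They also prove a counterpart for the latent variable model IMCA, again under either of two conditions (their Theorems 4 and 8). Nearly all the work lies in passing from an affine map to a permutation, and each of the four cases has its own proof.

The first contribution of this paper is a single argument for this step. It rests on one observation: a sum of functions of separate variables is bounded below if and only if every term is. Being bounded below does not depend on the coordinates, so we can apply the observation to the features of one model and then to those of the other. This matches each feature of the first model with a feature of the second.

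The second contribution is to carry the argument over to IMCA, where it replaces all the differential calculus. Continuity then suffices. Scalar and vector-valued sufficient statistics may also occur in the same model, a case that KMKH left for future work.

All proofs are in the appendix. They use only elementary linear algebra and analysis, and no earlier identifiability result.

## 2 Conditional energy-based models

### 2.1 Model definition

Let $x\in\mathcal X\subset\mathbb R^{d_x}$ be the dependent variable and $y\in\mathcal Y\subset\mathbb R^{d_y}$ the conditioning variable. A parameter $\theta$ specifies feature extractors $f:\mathcal X\to\mathbb R^n$ and $g:\mathcal Y\to\mathbb R^n$, and the density

$$p_\theta(x\mid y)=\frac{\exp\big(-f(x)^\top g(y)\big)}{Z(y)},\tag{1}$$

where $Z(y)$ is a finite normalizing constant. In the *augmented* model, $g$ takes values in $\mathbb R^{2n}$, and $f$ is replaced in (1) by $(f_1,f_1^2,\dots,f_n,f_n^2)$. We write $f',g'$ for the extractors of a second parameter $\theta'$. Primes never denote derivatives.

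### 2.2 Identifiability

**Definition 1 (Diversity).** A map $G$ with values in $\mathbb R^k$ is *diverse* if the differences of its values span $\mathbb R^k$.

Equivalently, there are points $y^0,\dots,y^k$ for which the matrix with columns $G(y^l)-G(y^0)$ is invertible. This is the form used by KMKH. The points may depend on $G$.

#### 2.2.1 Weak identifiability

**Theorem 1.** *Suppose that $p_\theta=p_{\theta'}$ in model (1).*

1. *If $g$ and $g'$ are diverse, then $f=Af'+c$ for an invertible matrix $A$ and a vector $c$.*
2. *If $f$ and $f'$ are diverse, then $g=Bg'+e$ for an invertible matrix $B$ and a vector $e$.*

This contains Theorem 1 of KMKH, including the overcomplete case $n>d_x$. They also assume a full-rank Jacobian and conclude that $\operatorname{rank}A\ge\min(n,d_x)$, and similarly for $B$. They obtain invertibility when both extractors satisfy both assumptions.

#### 2.2.2 Strong identifiability

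**Theorem 2.** *Suppose that $p_\theta=p_{\theta'}$, that $g$ and $g'$ are diverse, and that one of the following holds.*

1. *Positive features: the model is (1), and each of $f(\mathcal X)$ and $f'(\mathcal X)$ is a product of half-lines that are bounded below, for example $\mathbb R^n_+$.*
2. *Augmented features: the model is the augmented one, and $f(\mathcal X)=f'(\mathcal X)=\mathbb R^n$.*

*Then there are a permutation $\sigma$ and scalars $a_i\ne0$ and $c_i$ such that*

$$f_i=a_if'_{\sigma(i)}+c_i,\qquad i=1,\dots,n.$$

*The same holds with the roles of $f$ and $g$ exchanged throughout.*

This is Theorem 2 of KMKH without its differentiability and Jacobian assumptions. The half-lines may be open or closed. Hence the more general version in their appendix, where the lower bounds need not be attained, is covered as well.

## 3 Independently modulated component analysis

**Model definition.** Let $\mathcal Z$ be a product of $d$ open intervals, for example $\mathbb R^d$. We observe $x=h(z)$, where $h:\mathcal Z\to\mathcal X$ is a homeomorphism and the latent variable has density

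$$p(z\mid y)=\mu(z)\exp\Big(\sum_{i=1}^nT_i(z_i)^\top\lambda_i(y)-\Gamma(y)\Big).\tag{2}$$

Here $n\le d$ is the number of modulated components. The base density $\mu$ is positive almost everywhere and need not factorize. Through $h^{-1}$, we regard each $z_i$ as a function on $\mathcal X$.

**Estimation by an energy-based model.** To these data we fit the conditional laws

$$Q_y(dx)=\frac1{Z(y)}\exp\Big(-\sum_{j=1}^nH_j(f_j(x))^\top g_j(y)\Big)\,\nu(dx),\tag{3}$$

where the $H_j$ are vector-valued functions of one variable and $\nu$ is a measure on $\mathcal X$ that does not depend on $y$.

**Theorem 3.** *Assume:*

- *(i) Each $T_i$ is continuous, and no function $a^\top T_i$ with $a\neq0$ is constant on a nonempty open interval.*
- *(ii) For each $i$, either $\dim T_i\ge2$, or $T_i$ is scalar and not monotonic.*
- *(iii) The map $\lambda=(\lambda_1,\dots,\lambda_n)$ is diverse.*
- *(iv) The map $f:\mathcal X\to\mathbb R^n$ is continuous and open, each $H_j$ is continuous, and $\sum_j\dim H_j\le\sum_i\dim T_i$.*
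- *(v) For every $y$, the law of $x$ given $y$ is $Q_y$.*

*Then there is a permutation $\gamma$ such that each $f_j$ is a function of $z_{\gamma(j)}$ alone, and*

$$H_j(f_j(x))=A_jT_{\gamma(j)}(z_{\gamma(j)})+b_j$$

*for invertible square matrices $A_j$ and vectors $b_j$.*

Taking $n=d$ and Lebesgue measure for $\nu$ gives Theorem 4 of KMKH. Their diffeomorphisms are continuous and open, and (v) expresses their limit of infinite data. Assumption (i) follows from their requirement that the family be strongly exponential (their Appendix D). Positivity of $\mu$ is implicit in their use of $\log\mu$.

Their Theorem 8 compares two IMCA models. To obtain it, take a model whose sufficient statistic has the smaller total dimension (either one in case of a tie), and write it in the form (3). Then $f$ is its inverse mixing function and $\nu$ is the image of its base measure.

## 4 Relation to previous work

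**Affine identifiability.** Subtracting log-densities at different values of $y$ is the standard first step in this subject (Hyvärinen and Morioka, 2016; Hyvärinen et al., 2019; Khemakhem et al., 2020a), and Lemma 1 below only restates it without coordinates. Roeder et al. (2021) give a short proof of linear identifiability when the same points witness the diversity of both models. Marconato et al. (2024) study what happens without diversity. Our gain at this stage is modest: comparing spans needs no common points, no Jacobian and no separate argument for invertibility.

**Permutation identifiability.** This is where the main simplification lies. KMKH treat the four cases as follows.

| Case | Earlier argument |
|---|---|
| Positive features | Show that $A$ is invertible and that $A$ and $A^{-1}$ are nonnegative, then prove the classical fact that such a matrix is a scaled permutation. |
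| Augmented features | Square one block of the affine relation and eliminate coefficients in five steps. Sorrenson et al. (2020) make a similar computation for Gaussian latents. |
| IMCA, $\dim T_i\ge2$ | Take second cross-derivatives and use rank lemmas on exponential families from Khemakhem et al. (2020a). |
| IMCA, $\dim T_i=1$ | Invoke the separate proof of Theorem 3 of Khemakhem et al. (2020a), for continuously differentiable maps. |

Some of these computations can be compressed, but each is tied to its own case. The recent framework of Yi et al. (2026) unifies the reduction to log-density ratios and still relies on model-specific arguments afterwards. Here all four cases follow from Lemma 2.

Two earlier ideas lie behind that lemma and its use. Khemakhem et al. (2020a) already exploit a turning point of a non-monotonic scalar statistic. We observe that some linear combination of a vector-valued statistic always has one too. The lemma itself is a version, for spaces of functions, of the principle that a pointed convex cone splits uniquely into irreducible summands (Hauser and Güler, 2002, Theorem 4.3). We prove directly the small part that we need. To our knowledge, what is new is the application of this principle to the functions that are bounded below, or locally minimal at a point, to prove identifiability.

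## 5 Conclusion

The identifiability theorems for ICE-BeeM and IMCA come from two facts. The conditional laws determine the span of the features and the constants. Within that span, lower bounds or local minima single out the individual features. Neither fact requires smoothness, so the results apply as stated to piecewise linear networks that meet the other hypotheses.

---

# Appendix

The appendix has two sections:

- Section A proves the two lemmas and Theorems 1 and 2.
- Section B proves Theorem 3 from the same lemmas.

For $F:\mathcal X\to\mathbb R^k$, we write $\langle F\rangle=\operatorname{span}\{1,F_1,\dots,F_k\}$, a vector space of functions on $\mathcal X$.

## A Identifiability of the energy-based model

### A.1 Lemmas

**Lemma 1.** *For a real function $\Lambda(x,y)$, let $V(\Lambda)$ be the span of the constants and of all differences $\Lambda(\cdot,y)-\Lambda(\cdot,y')$. If*

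$$\Lambda(x,y)=F(x)^\top G(y)+b(x)+c(y),$$

*then $V(\Lambda)\subset\langle F\rangle$, with equality when $G$ is diverse.*

*Proof.* Up to additive constants, the differences are the functions $(G(y)-G(y'))^\top F$. ∎

The form of $\Lambda$ is symmetric in $x$ and $y$. The proofs of Theorems 1 and 2 use the model only through this lemma, so it suffices to prove their statements about $f$.

**Lemma 2.** *Let $V=V_1+\dots+V_n=W_1+\dots+W_n$, where all summands are vector spaces of real functions containing the constants. Let $C\subset V$ contain $0$, and assume:*

- *(a) In either decomposition, a sum with one term from each summand lies in $C$ if and only if every term does.*
- *(b) If $v\in V_l$ for some $l$, and both $v$ and $-v$ lie in $C$, then $v$ is constant.*

*If $C\cap V_i$ contains a nonconstant function, then so does $C\cap V_i\cap W_j$ for some $j$.*

*Proof.* Let $u\in C\cap V_i$ be nonconstant. Write $u=\sum_ju_j$ with $u_j\in W_j$, and pick a nonconstant term $s=u_j$. By (a), both $s$ and $u-s$ lie in $C$. Now write $s=\sum_ls_l$ with $s_l\in V_l$, so that

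$$u-s=(u-s_i)+\sum_{l\ne i}(-s_l).$$

By (a) again, both $s_l$ and $-s_l$ lie in $C$ for each $l\ne i$. These $s_l$ are constant by (b), so $s\in V_i$. ∎

### A.2 Proof of Theorem 1

Lemma 1 with $\Lambda=-\log p_\theta=-\log p_{\theta'}$ gives $\langle f\rangle=V(\Lambda)=\langle f'\rangle$. Modulo constants, $f$ and $f'$ are therefore two lists of $n$ vectors that span the same space. Fix a basis of this space. Invertible row operations turn either list into that basis followed by zeros. Hence $Mf-M'f'$ is constant for some invertible matrices $M$ and $M'$, and we take $A=M^{-1}M'$. ∎

**Assumptions on one parameter only.** The proof in KMKH uses its hypotheses only for $\theta$, and that form also follows. If just $g$ is diverse, Lemma 1 gives $\langle f\rangle\subset\langle f'\rangle$, so $f=Af'+c$ for some $A$ and $c$. The column space of any such $A$ contains all differences of values of $f$, and hence the columns of its Jacobian. So $\operatorname{rank}A\ge\min(n,d_x)$ if the Jacobian has full rank at one point, and $A$ is invertible if $f$ is diverse.

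### A.3 Proof of Theorem 2

Put $m=1$ for positive features and $m=2$ for augmented features. Let $V_i$ and $W_j$ be the spaces of polynomials of degree at most $m$ in $f_i$ and in $f'_j$, respectively. By Lemma 1, $\sum_iV_i$ and $\sum_jW_j$ are the same space $V$.

Let $C$ consist of the functions in $V$ that are bounded below. Condition (a) holds because the images of $f$ and $f'$ are products, so that one feature can be varied while the others stay fixed. Condition (b) holds because a polynomial bounded on a half-line is constant. Applied to $f_i^m\in C\cap V_i$, Lemma 2 gives an index $j$ and a nonconstant function

$$q(f_i)=r(f'_j)$$

that is bounded below. The polynomials $q$ and $r$ have degree exactly $m$: when $m=2$, degree one is excluded because they are bounded below on $\mathbb R$.

Since $f_i\in V$, we have $f_i=P(f')$ for a polynomial $P$. Then $q(P(w))=r(w_j)$ on $f'(\mathcal X)$, which has nonempty interior, so this is an identity of polynomials. Comparing degrees in each variable gives $P(w)=a_iw_j+c_i$ with $a_i\ne0$. Different indices $i$ give different indices $j$, because the $f_i$ can be varied independently. ∎

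## B Identifiability of the latent variable model

### B.1 Proof of Theorem 3

Put $V_i=\langle T_i(z_i)\rangle$ and $W_j=\langle H_j(f_j)\rangle$, and let $V=\sum_iV_i$ and $k=\sum_i\dim T_i$. Since $z_i$ is an open map, assumption (i) gives:

$$\text{a function in }V_i\text{ that is constant on a nonempty open subset of }\mathcal X\text{ is constant.}\tag{4}$$

**Step 1: the two models span the same space.** Fix $y_0$. Each of (2) and (3) gives a version of $\Lambda(\cdot,y)=\log(dQ_y/dQ_{y_0})$ that is continuous in $x$ and has the form in Lemma 1. The two versions agree everywhere, because $Q_{y_0}$ gives positive mass to every nonempty open set. By Lemma 1 and (iii),

$$V=V(\Lambda)\subset W_1+\dots+W_n.$$

The constant $1$ and the $k$ components of the $T_i(z_i)$ are linearly independent, as one sees from (i) by varying one coordinate at a time. By (iv), the space on the right is spanned by at most $k+1$ functions, namely $1$ and the components of the $H_j(f_j)$. So the inclusion is an equality, and both lists are bases of $V$.

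**Step 2: each $V_i$ shares a nonconstant function with some $W_j$.** Fix $i$. There are points $\alpha<\beta$ and a vector $a\ne0$ with $a^\top T_i(\alpha)=a^\top T_i(\beta)$. If $\dim T_i\ge2$, take any two points and choose $a$ orthogonal to $T_i(\beta)-T_i(\alpha)$. Otherwise $T_i$ is continuous and not monotonic, hence not injective, and we take $a=1$. Thus $a^\top T_i$ has a local extremum in $(\alpha,\beta)$. After changing the sign of $a$ if necessary, the nonconstant function $a^\top T_i(z_i)$ has a local minimum at some $x_0\in\mathcal X$.

Let $C$ consist of the functions in $V$ with a local minimum at $x_0$, not necessarily strict. Condition (b) follows from (4). For (a), note first that $C$ is closed under addition. Conversely, suppose that $\sum_j\varphi_j(f_j)\in C$. Since $f$ is open, $\sum_j\varphi_j(w_j)$ has a local minimum at $w=f(x_0)$. Varying $w_j$ alone shows that $\varphi_j$ has a local minimum at $f_j(x_0)$, so $\varphi_j(f_j)\in C$ by continuity of $f_j$. The same reasoning applies to $(z_1,\dots,z_n)$.

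Lemma 2 now gives an index $j=\sigma(i)$ and a nonconstant function $s\in V_i\cap W_j$.

**Step 3: $f_j$ depends on $z_i$ alone.** Let $S\subset\mathcal X$ be a level set of $z_i$. It is connected, so $f_j(S)$ is an interval. The function $s$ is constant on $S$ and is a function of $f_j$, so it is constant on $f_j^{-1}(f_j(S))$. If $f_j(S)$ had more than one point, this preimage would contain a nonempty open set, contradicting (4). Hence $f_j$ is a function of $z_i$ alone.

**Conclusion.** An element of $V$ that depends only on $z_i$ lies in $V_i$, as one sees by freezing the other coordinates. Therefore $W_{\sigma(i)}\subset V_i$ for every $i$. Each $W_{\sigma(i)}$ contains a nonconstant function, while different $V_i$ share only the constants, so $\sigma$ is a permutation. By Step 1,

$$\sum_j\dim W_j=k+n=\sum_i\dim V_i,$$

and so $W_{\sigma(i)}=V_i$ for every $i$. Modulo constants, the components of $H_{\sigma(i)}(f_{\sigma(i)})$ and those of $T_i(z_i)$ are thus two bases of one space. They differ by an invertible matrix, which proves the theorem with $\gamma=\sigma^{-1}$. ∎
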